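\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ralg}{\mathbb{R}_{alg}}
\newcommand{\LQZ}{\mathcal{L}_{\mathbb{Q}\mathbb{Z}}}
\newcommand{\oi}[2]{\left]#1,#2\right[}

\begin{document}

\title{A Short Decidability Proof for Univariate Real Algebra with Rational
and Integer Power Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Passmore's theorem that real algebra in one variable
remains decidable when the predicates ``$x^n\in\Q$'' and ``$x^n\in\Z$'' are
added. A formula is decided by evaluating it at finitely many real algebraic
points. The only number theory needed is the arithmetic of fractions in lowest
terms and the fact that one of any four consecutive integers is $2$ modulo $4$.
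\end{abstract}

\section{Introduction}

The first-order theory of the real field is decidable, but adding a predicate
for $\Z$ or for $\Q$ makes it undecidable. Still, many everyday statements that
use these predicates involve a single variable, for example
\[ \forall x\,(x^2=2 \Rightarrow x\notin\Q)
   \qquad\text{and}\qquad
   \exists x\,(1<x \wedge x<2 \wedge x^2\in\Z). \]
Passmore~\cite{passmore} showed that all such statements can be decided, as
long as the predicates are applied only to powers of the variable.

His proof, the only earlier one we know, cuts the line into cells and solves a
system of constraints over each. Rationality constraints are translated into
conditions on the degree of an algebraic number. Witnesses are built with the
Prime Number Theorem and Eisenstein's criterion, and a transfer theorem accounts
for transcendental solutions. Integrality constraints then require a calculus of
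saturation rules, with different arguments for bounded and unbounded cells.

In this paper, we prove the same theorem without solving any constraints. We
construct a finite set of sample points that exhibits every combination of truth
values the atoms of a formula can take. Two observations make this possible.
First, the power predicates at a point $x\neq 0$ depend only on the first
exponent $d$ with $x^d\in\Q$, and on whether $x^d$ is an integer. Second, we can
force this exponent to equal $d$ by making $x^d$ a fraction that contains the
factor $2$ exactly once. Such fractions are dense, and every fourth integer is
one of them. As a result, five sample points suffice for each cell and each $d$,
and one argument covers both kinds of predicate and all open cells.

\section{Preliminaries}\label{sec:prelim}

We write $\Ralg$ for the field of real algebraic numbers. An element of $\Ralg$
is represented by a non-zero polynomial in $\Z[x]$ that vanishes at it, together
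with a rational interval containing no other root. Like~\cite{passmore}, we take
for granted the classical algorithms~\cite{bpr,mishra} that
\begin{itemize}
\item list the real roots of a non-zero polynomial in $\Z[x]$, and
\item add, multiply and compare elements of $\Ralg$.
\end{itemize}
By comparing $\beta\in\Ralg$ with integers, we can also compute
$\lfloor\beta\rfloor$. We use no other results about real algebraic numbers.

The language $\LQZ$ has one variable $x$, ranging over $\R$. Its atoms are
\[ p(x)\odot 0, \qquad x^n\in\Q, \qquad x^n\in\Z, \]
where $p\in\Z[x]$, $\odot\in\{<,\leq,=,\geq,>\}$ and $n\geq 1$. We call the
first kind \emph{polynomial atoms} and the other two \emph{power atoms}.
Formulas are built from atoms with Boolean connectives and quantifiers on $x$.

Given a quantifier-free formula $\Phi$, let $P$ be the product of $x$ and all
the non-zero polynomials in the polynomial atoms of $\Phi$. Let
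$\alpha_1<\dots<\alpha_k$ be the real roots of $P$. The \emph{1-cells} of $\Phi$
are the $k+1$ open intervals
\[ \oi{-\infty}{\alpha_1},\quad \oi{\alpha_1}{\alpha_2},\quad\dots,\quad
   \oi{\alpha_k}{+\infty}. \]
By the Intermediate Value Theorem, each polynomial atom of $\Phi$ has a constant
truth value on each 1-cell.

No 1-cell $c$ contains $0$, since $0$ is a root of $P$. So for each $d\geq 1$,
the map $x\mapsto x^d$ is a monotone bijection from $c$ onto an open interval
$c^d$ that does not contain $0$. The endpoints of $c^d$ are the $d$th powers of
those of $c$, and each is algebraic or infinite.

\section{Decision Procedure}\label{sec:proc}

Fix a quantifier-free $\LQZ$ formula $\Phi$, and an integer $N\geq 1$ that bounds
the exponents in its power atoms. We first determine what these atoms say about
a point. We then choose the sample points, and finally evaluate $\Phi$ at them.

\subsection{Classifying points}

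\begin{definition}[Index]
The \emph{index} of a real number $x\neq 0$ is the least $d\in\{1,\dots,N\}$
such that $x^d\in\Q$. If there is no such $d$, the index is $N+1$.
\end{definition}

\begin{lemma}[Powers and the index]\label{lem:index}
Let $x\neq 0$ have index $d$, and let $1\leq n\leq N$. Then
\[ x^n\in\Q \iff d\mid n,
   \qquad\qquad
   x^n\in\Z \iff (d\mid n \ \wedge\ x^d\in\Z). \]
\end{lemma}
\begin{proof}
If $d=N+1$, both sides of both equivalences are false. Otherwise $x^d$ is a
non-zero rational. Write $n=md+r$ with $0\leq r<d$. Then $x^n=(x^d)^m x^r$ is
rational iff $x^r$ is, and by the minimality of $d$ this happens iff $r=0$.

Hence both sides of the second equivalence are false unless $n=md$ with
$m\geq 1$. In that case, write $x^d=a/b$ in lowest terms with $b>0$. Then
$x^n=a^m/b^m$ is also in lowest terms, so both sides say that $b=1$. \qed
\end{proof}

Call a rational number \emph{singly even} if it has the form $2u/v$ with $u$ and
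$v$ odd integers. Every integer congruent to $2$ modulo $4$ is singly even.

\begin{lemma}[Prescribing the index]\label{lem:two}
Let $y\in\R$ and $1\leq d\leq N+1$. If $y^d$ is singly even, then $y$ has
index $d$.
\end{lemma}
\begin{proof}
Clearly $y\neq 0$ and $y^d\in\Q$. Suppose $y^n=s\in\Q$ with $n\geq 1$, so that
$s^d=(y^d)^n$. The exponent of the prime $2$ is a multiple of $d$ on the left,
and it is $n$ on the right. Thus $n\geq d$. \qed
\end{proof}

\subsection{Choosing sample points}

\begin{lemma}[Five rationals suffice]\label{lem:five}
Let $I$ be a non-empty open interval with $0\notin I$ and with algebraic or
infinite endpoints. We can compute a set $A(I)\subset I\cap\Q$ of at most five
elements with the following property. For each $t\in I\setminus A(I)$, there is
a singly even $q\in A(I)$ such that
\[ q\in\Z \iff t\in\Z. \]
\end{lemma}
\begin{proof}
By symmetry, assume $I=\oi{a}{b}$ with $0\leq a<b\leq+\infty$. Let $A(I)$
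consist of
\begin{enumerate}
\item those of the integers $\lfloor a\rfloor+1,\dots,\lfloor a\rfloor+4$ that
lie in $I$, and
\item one number in $I$ of the form $(12j+2)/3^m$, with $j\in\Z$ and $m\geq 1$.
\end{enumerate}
For fixed $m$, the numbers in item~2 are spaced $12/3^m$ apart, so a search will
find one in $I$. It is singly even, and it is not an integer because
$3\nmid 12j+2$. This number serves as $q$ whenever $t\notin\Z$.

If $t\in\Z$, then $t\notin A(I)$ gives $t>\lfloor a\rfloor+4$. So all four
integers of item~1 lie in $I$. One of them is $2$ modulo $4$, and it serves
as $q$. \qed
\end{proof}

The \emph{sample set} of $\Phi$ is
\[ S \;=\; \{\alpha_1,\dots,\alpha_k\}\ \cup\
   \bigcup_{c}\ \bigcup_{d=1}^{N+1}\ \{\,y\in c \mid y^d\in A(c^d)\,\}, \]
where $c$ ranges over the 1-cells of $\Phi$. Each $q\in A(c^d)$ contributes one
point, the unique root of $x^d-q$ in $c$. Thus $S$ is a computable subset of
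$\Ralg$ with at most $k+5(k+1)(N+1)$ elements.

\begin{theorem}[Completeness of sampling]\label{thm:sample}
For every $x\in\R$, there is a point $y\in S$ such that each atom of $\Phi$ has
the same truth value at $x$ and at $y$.
\end{theorem}
\begin{proof}
If $x\in S$, take $y=x$. Otherwise $x$ lies in some 1-cell $c$. Let $d$ be the
index of $x$. As $x\notin S$, we have $x^d\in c^d\setminus A(c^d)$. By
Lemma~\ref{lem:five}, there is a singly even $q\in A(c^d)$ that is an integer
iff $x^d$ is. Let $y$ be the point of $c$ with $y^d=q$. Then $y\in S$.

The points $x$ and $y$ lie in the same 1-cell, so they agree on the polynomial
atoms. By Lemma~\ref{lem:two}, both have index $d$. Since also
$x^d\in\Z\iff y^d\in\Z$, they agree on the power atoms by
Lemma~\ref{lem:index}. \qed
\end{proof}

\subsection{Deciding formulas}

\begin{theorem}[Decidability]\label{thm:main}
There is an algorithm that decides whether a quantifier-free $\LQZ$ formula is
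satisfiable over $\R$, and returns a real algebraic witness if it is.
Consequently, the truth of $\LQZ$ sentences over $\R$ is decidable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sample}, $\Phi$ is satisfiable iff it holds at some
$y\in S$. So it suffices to evaluate each atom at a given $y\in\Ralg$.
Polynomial atoms need only arithmetic and comparison in $\Ralg$. For a power
atom, compute $\beta=y^n$, and let $a$ be the leading coefficient of the
polynomial $p$ that represents $\beta$. If $\beta=u/v$ in lowest terms, then
clearing denominators in $p(\beta)=0$ gives $v\mid a\,u^{\deg p}$, and so
$v\mid a$. Therefore
\[ \beta\in\Z \iff \beta=\lfloor\beta\rfloor,
   \qquad\qquad
   \beta\in\Q \iff a\beta=\lfloor a\beta\rfloor, \]
and both conditions can be tested.

Now consider a sentence, with $\forall$ written as $\neg\exists\neg$. As $x$ is
the only variable, an innermost quantified subformula is a sentence
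$\exists x\,\Phi$ with $\Phi$ quantifier-free. Replace it by its truth value,
and repeat until no quantifier remains. \qed
\end{proof}

Since all sample points are algebraic, each of these replacements is also valid
over $\Ralg$. This gives the following, which is stated in~\cite{passmore} for
the rationality predicates.

\begin{corollary}[Transfer]
An $\LQZ$ sentence holds over $\R$ iff it holds over $\Ralg$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Example 1}
Let $\Phi$ be $x^2-2=0\wedge x\in\Q$. The equation holds only at the sample
points $\pm\sqrt2$. Both are represented by $x^2-2$, whose leading coefficient
is $1$, so they are rational only if they are integers. As $1<\sqrt2<2$, they
are not. Hence $\Phi$ is unsatisfiable.

\subsection{Example 2}
Let $\Phi$ be $1<x\wedge x<2\wedge x^2\in\Z$, with $N=2$. The inequalities hold
only on the 1-cell $c=\oi{1}{2}$. We may take
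\[ A(c^1)=\{\tfrac{14}{9}\},\qquad A(c^2)=\{\tfrac{14}{9},2,3\},\qquad
   A(c^3)=\{\tfrac{14}{9},2,3,4,5\}. \]
Among the resulting sample points, $\sqrt2$ and $\sqrt3$ satisfy $\Phi$.

\subsection{Example 3}
The third example of~\cite{passmore} is
\[ x^3-7>3\ \wedge\ x^2+x+1<50\ \wedge\ x^2\notin\Q\ \wedge\ x^3\in\Z. \]
The inequalities hold on a single 1-cell $c$, and $c^3$ contains the $266$
integers from $11$ to $276$. Of these, $A(c^3)$ retains $11$, $12$, $13$ and
$14$. As $14$ is singly even, $\sqrt[3]{14}$ has index $3$, and it is a witness
by Lemma~\ref{lem:index}.

\section{Discussion and Related Work}\label{sec:discussion}

Theorem~\ref{thm:main} is due to Passmore~\cite{passmore}, and we have kept
several of his ideas. These are the cell decomposition split at zero, the use of
radicals as witnesses, and the rational root theorem as a test for rationality.
Lemma~\ref{lem:index} is a form of his Lemmas~2 and~6, with the index in place
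of the algebraic degree. Lemma~\ref{lem:two} is the classical argument for the
irrationality of $\sqrt2$. The use of residues modulo $4$ is folklore: it is the
usual way to see that four consecutive integers cannot all be perfect powers.

Our contribution is the sample set $S$ and the proof that it is complete. This
removes the following parts of the earlier argument.
\begin{itemize}
\item \emph{Minimal polynomials and irreducibility.} The index is defined
directly from the predicates, so we never need to know the degree of a number.
\item \emph{The Prime Number Theorem.} It is used in~\cite{passmore} to show
that ratios of primes are dense. The fractions $(12j+2)/3^m$ do the same job.
\item \emph{The transfer theorem.} A transcendental number has index $N+1$ and
is treated like any other point.
\item \emph{The saturation rules.} We evaluate $\Phi$ as given, so there is no
normal form and no calculus to prove sound and complete.
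\item \emph{The distinction between bounded and unbounded cells.} Four
consecutive integers are enough in both. In particular, our bound on the number
of sample points depends only on $k$ and $N$, and not on the widths of the cells.
\end{itemize}

The bounded case in~\cite{passmore} also needs a small correction. Theorem~6
there looks for an integer in $c^d$ only for the \emph{least} $d$ that satisfies
the degree constraints. In our Example~2 the degree constraint is $d\mid 2$, the
least solution is $d=1$, and $\oi{1}{2}$ contains no integer. The stated
criterion therefore reports unsatisfiability, although $\sqrt2$ is a solution.
Trying all of the finitely many solutions $d$ repairs the criterion, so the
decidability result is unaffected.

We close with some neighbouring results.
\begin{itemize}
\item Deciding real formulas at sample points is the principle behind Collins's
cylindrical algebraic decomposition~\cite{collins}. Procedures for univariate
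real algebra without power atoms have been verified in Isabelle/HOL by Li,
Passmore and Paulson~\cite{lpp} and by Cordwell, Tan and Platzer~\cite{ctp}.
\item Weispfenning~\cite{weispfenning} eliminates quantifiers from mixed
real-integer arithmetic in any number of variables, provided it is linear.
\item Van den Dries~\cite{dries} proved that the real field with a predicate for
the powers of two is decidable. Gallego-Hern\'andez and Mansutti~\cite{ghm}
study the existential theory for other fixed bases.
\item Bacik et al.~\cite{bacik} decide single-variable Presburger arithmetic
with predicates for perfect $n$th powers. Their predicates apply to linear terms
over $\Z$, and their proof relies on effective results for Diophantine equations.
\end{itemize}
Like~\cite{passmore}, we do not treat atoms $p(x)\in\Q$ or $p(x)\in\Z$ for
general polynomials $p$. Lemma~\ref{lem:index} is specific to powers.

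\section{Conclusion}

Univariate real algebra with the predicates $x^n\in\Q$ and $x^n\in\Z$ can be
decided in the same way as univariate real algebra itself, by evaluation at
sample points. It is enough to take the roots of $P$ and, in each 1-cell, the
$d$th roots of at most five rationals for each $d\leq N+1$. The proof needs only
three elementary lemmas beyond standard computation in $\Ralg$, which should
make it a convenient basis for a formally verified procedure.

\end{document}
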